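# Learning-to-Optimize with Optimal Guarantees: The Trade-Off between Data, Speed and Failure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how fast a learned optimization algorithm can be if it is trained on $N$ problems and may fail with probability $\varepsilon$. The problems are convex functions on $\mathbb R^n$, drawn from an arbitrary distribution, that are well scaled in a common but unknown Euclidean metric. With $\nu=1+n/(\varepsilon N)$, the minimax number of oracle calls for accuracy $\delta$ is $\nu/\delta^2$ for Lipschitz problems, $\nu+\sqrt{\nu/\delta}$ for smooth problems, and $\nu+\min\{\sqrt{\nu/\delta},(n/\delta)^{1/3}\}$ for quadratic problems, each capped at $n$. The lower bounds hold for every architecture and every training procedure. In particular, about $n/\varepsilon$ training problems are necessary and sufficient to match the guarantee of the best full preconditioner, and this number decreases with the iteration budget. We also prove an oracle inequality for distributions without a common metric, and linear convergence at all iterations under quadratic growth.

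## 1 Introduction

A worst-case bound such as $LR^2/K^2$ depends on the coordinates in which the smoothness $L$ and the distance $R$ are measured. For a family of related problems, a good linear change of variables can improve it by many orders of magnitude. One purpose of learning-to-optimize is to find such structure from examples.

Sucker, Fadili and Ochs (2024) let a learned algorithm fail on a small fraction of problems in exchange for speed on the others. Their PAC-Bayesian bounds certify the result of training. They do not say whether training will succeed, how much data it needs, or whether another architecture would do better. This leaves a first question:

> *How many iterations does the best learned algorithm need, given the number of training problems and the permitted failure probability?*

We answer it for families that have good coordinates.

**Theorem 1 (Informal).** *Suppose that, in some unknown linear coordinates, all problems have a solution in the unit ball and Lipschitz or smoothness constant one. Let $\nu=1+n/(\varepsilon N)$. Up to logarithmic factors, and capped at $n$, the minimax number of oracle calls for accuracy $\delta$ is as follows.*

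| Convex problems | Coordinates known | Learned from $N$ problems |
|---|---|---|
| Lipschitz | $1/\delta^2$ | $\nu/\delta^2$ |
| smooth | $1/\sqrt\delta$ | $\nu+\sqrt{\nu/\delta}$ |
| quadratic | $1/\sqrt\delta$ | $\nu+\min\{\sqrt{\nu/\delta},\,(n/\delta)^{1/3}\}$ |

Thus no architecture avoids the trade-off between guarantee and speed, and the trade-off depends on $\varepsilon$ and $N$ only through their product. Moreover, quadratics can be polynomially easier to learn than general smooth problems, although their classical complexities agree. The second question is practical:

> *Is there an efficient training procedure that provably attains the optimal trade-off?*

For Lipschitz and smooth problems, an accelerated method with rank-one updates of its metric does so below the cap. Training runs it once per problem and retains the updates of failed runs. The key fact is that a run can be slow only if it moves the metric substantially towards every good metric.

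### 1.1 Related Work

#### 1.1.1 Learning-to-Optimize with Guarantees

Statistical guarantees for learned optimizers are given by Sucker, Fadili and Ochs (2024), Sambharya and Stellato (2024), and Ranjan, Park and Stellato (2026). Sucker and Ochs (2024) extend this approach to convergence. In data-driven algorithm design (Gupta and Roughgarden, 2017), one bounds the capacity of a fixed family of algorithms, which can grow with the number of iterations (Sharma, 2026). Pan et al. (2026) prove matching bounds on the number of stored solutions for methods that predict a point and then refine it. *Our lower bounds allow any architecture, and our upper bounds include the success of training.*

#### 1.1.2 Learning a Metric

The closest setting is online meta-learning, where Khodak, Balcan and Talwalkar (2019) and Denevi et al. (2019) learn regularizers across tasks by minimizing regret bounds. Preconditioners are also learned by Gao et al. (2024) and by Fahy, Golbabaee and Ehrhardt (2024). Morales and Nocedal (2000) carry quasi-Newton matrices between linear systems.

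Our algorithm has classical ingredients: accelerated dual averaging (Nesterov, 2005), a growing matrix regularizer (Duchi, Hazan and Singer, 2011), inexact smoothness (Devolder, Glineur and Nesterov, 2014), and space dilation (Shor, 1985). Its potential is that of Byrd and Nocedal (1989). *We bound the error of a run by the decrease of this potential. To our knowledge, the resulting sharp relation between samples and iterations is new.*

#### 1.1.3 Lower Bounds

Our hard problems use hidden signs (Nemirovski and Yudin, 1983; Braun, Guzmán and Pokutta, 2017), local smoothing (Guzmán and Nemirovski, 2015), and Wishart matrices (Braverman et al., 2020). Random offsets inside a smoothed maximum also appear in arXiv:2612.37288. Hiding rare examples from a learner follows Ehrenfeucht et al. (1989). *The new point is how many independent hard problems fit into one good metric.*

Section 2 states the main theorem. Section 3 gives the algorithm and a general guarantee, Section 4 derives the upper bounds, and Section 5 proves the lower bounds.

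## 2 Problem Setup & Assumptions

### 2.1 Notation

For $M\succ0$, let $\|x\|_M^2=x^\top Mx$. For $Q,U\succ0$, define
$$D_Q(U)=\operatorname{tr}(UQ^{-1})-\log\det(UQ^{-1})-n\ \ge0 .$$
This is twice the Kullback–Leibler divergence of $\mathcal N(0,Q^{-1})$ from $\mathcal N(0,U^{-1})$. The letters $c,C$ denote positive absolute constants that may change between occurrences. All maps are assumed measurable.

### 2.2 Main Assumptions and Definitions

**Assumption 2.** A *problem* is a convex function $f:\mathbb R^n\to\mathbb R$. An oracle call at $x$ returns $f(x)$ and a subgradient $\nabla f(x)$. The training problems $f_1,\dots,f_N$ and the test problem $f$ are i.i.d. with an unknown distribution $P$. The initialization is $0$.

Write $B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We call $f$ *$(Q,\omega)$-smooth* if
$$B_f(y,x)\le\tfrac12\|y-x\|_Q^2+\omega\qquad\text{for all }x,y .$$

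**Definition 3.** Among the problems that have a minimizer with $\|x^*\|_M\le1$, let

- $\mathcal L(M)$ contain those with $\|\nabla f(x)\|_{M^{-1}}\le1$ for all $x$;
- $\mathcal S(M)$ contain the $(M,0)$-smooth ones;
- $\mathcal Q(M)$ contain the quadratics in $\mathcal S(M)$.

A metric $M$ is *admissible* if $I\preceq M\preceq e^\Lambda I$.

The bounds will depend on $\Lambda$, and hence only logarithmically on the conditioning of the given coordinates.

**Definition 4.** A *learner* receives complete descriptions of $f_1,\dots,f_N$ and returns an *optimizer*. The optimizer accesses $f$ only through the oracle and returns a point $\hat x$. Both may be randomized and may use unlimited computation.

For $\mathcal F\in\{\mathcal L,\mathcal S,\mathcal Q\}$, let $K^*_{\mathcal F}$ be the least integer $K\ge1$ for which some learner, whose optimizers make at most $K$ calls, satisfies
$$\mathbb P\{f(\hat x)-\min f>\delta\}\le\varepsilon$$
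for every admissible $M$ and every $P$ concentrated on $\mathcal F(M)$. The probability includes the training set. The learner knows neither $M$ nor $P$.

**Theorem 5.** *Let $n\ge C$, $N\ge1$, $\Lambda\ge4\log n$, $0<\varepsilon\le1/10$ and $0<\delta\le c$. Put $\nu=1+n/(\varepsilon N)$ and*
$$k_{\mathcal L}=\frac{\nu}{\delta^2},\qquad k_{\mathcal S}=\nu+\sqrt{\frac\nu\delta},\qquad k_{\mathcal Q}=\nu+\min\Big\{\sqrt{\frac\nu\delta},\Big(\frac n\delta\Big)^{1/3}\Big\}.$$
*Then, for each of the three classes,*
$$\frac{c}{\log n}\min\{k_{\mathcal F},n\}\ \le\ K^*_{\mathcal F}\ \le\ C\min\big\{\Lambda k_{\mathcal F},\ n(\Lambda+\log(1/\delta))\big\}.$$

## 3 General Learning Theorem

The hyperparameter of our optimizer is a matrix $U\succ0$. Fix a number of iterations $T$ and a tolerance $\omega\ge0$.

**Algorithm 1 (Optimizer).** Given $U$ and $f$, set $x=G=0\in\mathbb R^n$ and $A=k=0$. Repeat the following $T$ times.

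1. Compute
$$a=\frac{k+1}{32},\quad z=-U^{-1}G,\quad y=\frac{Ax+az}{A+a},\quad x^+=y-\frac{a^2}{A+a}U^{-1}\nabla f(y).$$
2. If $B_f(x^+,y)\le8\|x^+-y\|_U^2+\omega$, *accept*: replace $(x,G,A,k)$ by $(x^+,\,G+a\nabla f(y),\,A+a,\,k+1)$.
3. Otherwise *reject*: with $w=\nabla f(x^+)-\nabla f(y)$, replace $U$ by $U+ww^\top/\|w\|_{U^{-1}}^2$.

Return $x$ and the matrix $U^+=U-\frac12GG^\top/\|G\|^2_{U^{-1}}$, where $U^+=U$ if $G=0$.

Each iteration takes two oracle calls and, if $U^{-1}$ is maintained, $O(n^2)$ operations. The following lemma is the basis of the upper bounds. Its proof is in Appendix A.

**Lemma 6.** *Let $f$ be $(Q,\omega)$-smooth, and let Algorithm 1 with input $U$ return $(x,U^+)$. Then*
$$\Delta:=D_Q(U)-D_Q(U^+)+\log2\ \ge\ 0 .$$
*If $\Delta\le T/12$, then*
$$f(x)\le f(u)+\frac{256\,\Delta\,\|u\|_Q^2}{T^2}+T\omega\qquad\text{for all }u\in\mathbb R^n.$$

This is the accelerated bound in the unknown metric $Q$, multiplied by the progress made towards $Q$.

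Following Sucker, Fadili and Ochs (2024), fix a *sublevel function* $g$, for example $g(f)=\min f+\delta$. A run *fails* if $f(x)>g(f)$. The *sublevel probability* $p(U)$ is the probability that Algorithm 1 with input $U$ does not fail on $f\sim P$.

**Definition 7.** Let $Q\succ0$ and $3\le\lambda\le T/12$. A problem is *$(Q,\lambda)$-certified* if it is $(Q,\omega)$-smooth and some $u$ satisfies
$$f(u)+256\lambda\|u\|_Q^2/T^2+T\omega\le g(f).$$

**Algorithm 2 (Training).** Start from $U_0$. For $i=1,\dots,N$, run Algorithm 1 on $f_i$ with input $U_{i-1}$. Set $U_i=U^+$ if the run fails, and $U_i=U_{i-1}$ otherwise. Return a matrix $\hat U$ drawn uniformly from the list $U_0,\dots,U_{N-1}$.

**Theorem 8.** *On any sequence of $(Q,\lambda)$-certified problems, Algorithm 2 has at most $2D_Q(U_0)/\lambda$ failed runs. If $P$ is concentrated on such problems, then*
$$\mathbb E[1-p(\hat U)]\le\frac{2D_Q(U_0)}{\lambda N}.$$

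*Proof.* By Lemma 6, a failed run has $\Delta>\lambda$. It therefore lowers the non-negative quantity $D_Q$ by at least $\lambda-\log2\ge\lambda/2$. Other runs leave the matrix unchanged, which gives the first claim. Since $f_i$ is independent of $U_{i-1}$, the expected number of failures is $\sum_i\mathbb E[1-p(U_{i-1})]=N\,\mathbb E[1-p(\hat U)]$. ∎

We next drop the assumption that one metric certifies all problems. The argument is sample compression (Littlestone and Warmuth, 1986).

Consider a sequence $\mathbf i=(i_1,\dots,i_m)$ of indices, with $m\ge0$ and repetitions allowed. Let $U_{\mathbf i}$ be obtained by passing $U_0$ through Algorithm 1 on $f_{i_1},\dots,f_{i_m}$ in turn. Let $F(\mathbf i)$ count the training problems on which $U_{\mathbf i}$ fails, and put
$$b(\mathbf i)=\frac2N\Big(F(\mathbf i)+m\log(4N)+\log\frac4\eta\Big).$$

**Theorem 9.** *Let $P$ be arbitrary, and let $\varepsilon(Q,\lambda)$ be the probability that $f\sim P$ is not $(Q,\lambda)$-certified. With probability at least $1-\eta$, we have $1-p(U_{\mathbf i})\le b(\mathbf i)$ for all $\mathbf i$, and*
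$$\min_{\mathbf i}b(\mathbf i)\le4\inf_{Q,\lambda}\Big\{\varepsilon(Q,\lambda)+\frac{D_Q(U_0)\log(4N)}{\lambda N}+\frac{\log(4/\eta)}N\Big\}.$$

*Proof.* Fix $\mathbf i$, condition on the problems it indexes, and put $q=1-p(U_{\mathbf i})$. At least $(N-m)_+$ other problems remain, and they fail independently with probability $q$. Hence
$$\mathbb E\,e^{-F(\mathbf i)}\le(1-q/2)^{(N-m)_+}\le e^{-(Nq-m)/2}.$$
By Markov's inequality, outside an event of probability $(\eta/4)(2N)^{-m}$,
$$Nq\le2F(\mathbf i)+m+2m\log(2N)+2\log(4/\eta)\le Nb(\mathbf i).$$
These probabilities sum to $\eta/2$ over all $\mathbf i$.

Now fix $(Q,\lambda)$ within $(\log2)/(2N)$ of the infimum. The number $Z$ of uncertified training problems satisfies $\mathbb Ee^Z\le e^{2N\varepsilon(Q,\lambda)}$. Thus $Z\le2N\varepsilon(Q,\lambda)+\log(2/\eta)$ with probability at least $1-\eta/2$.

Build $\mathbf i$ by appending the index of a certified training problem that currently fails, for as long as one exists. By Theorem 8 this stops with $m\le2D_Q(U_0)/\lambda$, and then $F(\mathbf i)\le Z$. Substituting into $b(\mathbf i)$ gives the claim. ∎

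**Remark 10.**

(i) As in a PAC-Bayesian bound, the complexity term is a Kullback–Leibler divergence. Here it is taken on the $n$-dimensional space of iterates, although $U$ has order $n^2$ entries. It is also divided by $\lambda$, which a larger iteration budget allows to grow.

(ii) If all training problems are certified by one pair $(Q,\lambda)$, the sequence in the proof is found by repeating Algorithm 2 until no run fails. In general, we minimize $b$ by enumeration.

## 4 Learning-to-Optimize with Guarantees

### 4.1 Lipschitz and Smooth Problems

*Proof of the upper bounds for $\mathcal L$ and $\mathcal S$.* Take $g(f)=\min f+\delta$ and $\lambda=3\Lambda\nu$. Admissibility gives $D_{tM}(tI)\le n\Lambda$ for every $t>0$.

For $\mathcal S(M)$, choose $\omega=0$, $U_0=I$ and $T=\lceil12\lambda+16\sqrt{\lambda/\delta}\rceil$. Every problem is $(M,\lambda)$-certified, with $u=x^*$.

For $\mathcal L(M)$, choose $T=\lceil2048\lambda/\delta^2\rceil$, $\omega=\delta/(2T)$ and $U_0=(2/\omega)I$. Since
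$$B_f(y,x)\le2\|y-x\|_M\le\|y-x\|_M^2/\omega+\omega,$$
every problem is $(Q,\omega)$-smooth for $Q=(2/\omega)M$. It is $(Q,\lambda)$-certified because
$$256\lambda\|x^*\|_Q^2/T^2+T\omega\le1024\lambda/(\delta T)+\delta/2\le\delta .$$

In both cases, Theorem 8 bounds the failure probability by $2n\Lambda/(\lambda N)\le\varepsilon$, and $2T\le C\Lambda k_{\mathcal F}$.

For the cap, note that in all three classes the Euclidean unit ball contains a minimizer, and $f-\min f\le2e^\Lambda$ on this ball. The center-of-gravity method reduces this error bound by a constant factor every $O(n)$ calls (Nemirovski and Yudin, 1983). So it needs $O(n(\Lambda+\log(1/\delta)))$ calls and no training. ∎

### 4.2 Quadratic Problems

*Proof of the upper bound for $\mathcal Q$.* Since $\mathcal Q(M)\subset\mathcal S(M)$, it remains to achieve $O(j)$ calls, where $j=\lceil6\Lambda\nu+(n\Lambda/\delta)^{1/3}\rceil$.

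Start from $U=I$. Call a problem with Hessian $H$ *exceptional* if $U^{-1}H$ has more than $j$ eigenvalues above $2n/j$. After each exceptional training problem, add $\frac j{2n}H$ to $U$. Since $H\preceq M$, this changes $D_M(U)$ by
$$\frac j{2n}\operatorname{tr}(HM^{-1})-\log\det\Big(I+\frac j{2n}U^{-1}H\Big)\le\frac j2-j\log2\le-\frac j6 .$$
There are thus at most $6n\Lambda/j$ updates, and $U\preceq(1+3\Lambda)M$ throughout. Stop at a uniformly random time, as in Algorithm 2. The test problem is then exceptional with probability at most $6n\Lambda/(jN)\le\varepsilon$.

Apply $2j$ steps of the conjugate gradient method with preconditioner $U$. For every polynomial $\pi$ of degree at most $2j$ with $\pi(0)=1$, its error is at most $\frac12\|x^*\|_U^2\max_\mu\mu\,\pi(\mu)^2$, where $\mu$ ranges over the spectrum of $U^{-1}H$.

There is a Chebyshev residual polynomial $\pi_0$ of degree $j$ with $\pi_0(0)=1$ and $\mu\,\pi_0(\mu)^2\le(2n/j)/(2j+1)^2$ on $[0,2n/j]$. For a non-exceptional problem, multiply it by the at most $j$ factors $1-\mu/\mu_i$ that belong to eigenvalues $\mu_i>2n/j$. These factors lie in $[0,1]$ on the interval. Hence the error is at most
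$$\frac{1+3\Lambda}2\cdot\frac{2n/j}{(2j+1)^2}\le\frac{n\Lambda}{j^3}\le\delta .\qquad∎$$

### 4.3 Convergence at All Iterations

Under quadratic growth, finite training runs give a guarantee for the whole trajectory. Suppose that, for some admissible $M$, all problems are $(M,0)$-smooth, have minimizers, and satisfy
$$\operatorname{dist}_M(x,\arg\min f)^2\le2\kappa\,(f(x)-\min f)\quad\text{whenever }f(x)\le f(0).\tag{1}$$

Use Algorithm 1 with $\omega=0$ in epochs, starting from $x^{(0)}=0$. Epoch $j$ runs it on $f(x^{(j-1)}+\cdot)$ with the matrix returned by the previous epoch. Let $x^{(j)}$ be the better of the old and the new point, and put $e_j=f(x^{(j)})-\min f$.

Train as in Algorithm 2, with $U_0=I$ and at most $4n\Lambda/\lambda$ epochs per problem. If $e_J>2^{-J}e_0$ occurs, stop the run and retain its current matrix. Otherwise discard its updates.

**Theorem 11.** *Let $\Lambda\ge1$, $\lambda=4\Lambda\nu$ and $T=\lceil12\lambda+46\sqrt{\kappa\lambda}\rceil$. Then the learned method satisfies*
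$$\mathbb P\{e_J\le2^{-J}e_0\ \text{ for all }J\ge0\}\ge1-\varepsilon .$$
*On every problem in the class, the inequality holds for all $J>4n\Lambda/\lambda$.*

*Proof.* Let $\Delta_j$ be the quantity of Lemma 6 in epoch $j$, with $Q=M$. If $\Delta_j\le\lambda$, then the lemma and (1) give
$$e_j\le512\kappa\lambda\,e_{j-1}/T^2\le e_{j-1}/4 .$$
So $e_J>2^{-J}e_0$ forces $\Delta_j>\lambda$ in more than half of the first $J$ epochs. Over these $J$ epochs, $D_M$ then falls by at least $J(\lambda/2-\log2)\ge J\lambda/4$.

Consequently, training preserves $D_M\le n\Lambda$, and a violation is possible only for $J\le4n\Lambda/\lambda$. Training therefore detects every violation, and at most $4n\Lambda/\lambda$ training problems have one. As in Theorem 8, the test problem has a violation with probability at most $4n\Lambda/(\lambda N)\le\varepsilon$. ∎

## 5 Optimality of the Guarantee–Speed Trade-Off

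The lower bounds use independent hard problems that share a good metric. Training on some of them reveals nothing about the others. The next three lemmas are proved in Appendices B–D.

**Lemma 12.** *Let $h_1,\dots,h_m$ be independent random problems with $m\ge20\varepsilon N$. Suppose that, on an event $\mathtt E$, they all lie in $\mathcal F(M)$ for one admissible $M$, which may depend on them. Suppose also that, for each $j$, every optimizer with $K$ calls has error above $\delta$ on $h_j$ with probability at least $\frac14+\mathbb P(\mathtt E^c)$. Then $K^*_{\mathcal F}>K$.*

**Lemma 13.** *For $d\ge10$, there is a random convex function $h$ on $\mathbb R^d$ with the following properties.*

(i) *It has minimum $0$, attained at $5s$ for a sign vector $s\in\{\pm1\}^d$.*

(ii) *It is $1$-Lipschitz for $\|\cdot\|_\infty$, and $B_h(y,x)\le\frac\beta2\|y-x\|_\infty^2$ with $\beta=4d(1+\log d)$.*

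(iii) *Every optimizer with at most $d/10$ calls has $h(\hat x)\ge\frac12$ with probability at least $\frac14$.*

**Lemma 14.** *For $d\ge C$, there is a random quadratic $h$ on $\mathbb R^d$, with Hessian $W\succ0$ and minimizer $x^*$, with the following properties.*

(i) *Almost surely, $\|W\|$, $\|W^{-1}\|$ and $\|x^*\|^2$ are at most $C_0d$, and $\|x^*\|_W^2\le C_0$, for an absolute constant $C_0$.*

(ii) *Every optimizer with at most $cd$ calls has error at least $\frac1{16}$ with probability at least $\frac12$.*

In each construction below, the spectrum of $M$ lies in a deterministic interval whose endpoints have ratio at most $n^4$. A fixed rescaling of $x$ then makes $M$ admissible. Dimensions $d$ are rounded down. If a chosen $d$ is below an absolute constant, the asserted bound follows from $K^*_{\mathcal F}\ge1$.

### 5.1 Quadratic Problems

*Proof of the lower bound for $\mathcal Q$.* We treat the two terms of $k_{\mathcal Q}$ separately.

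*One problem per block.* Let $d=\min\{n,\,n/(40\varepsilon N)\}$. Split off $m=\lfloor n/d\rfloor\ge20\varepsilon N$ blocks of $d$ coordinates. Let $h_j$ be an independent copy from Lemma 14 that depends only on block $j$. Let $C_0M$ be block diagonal with blocks $W_j$, and with the identity on the remaining coordinates. Then $h_j/C_0\in\mathcal Q(M)$ for all $j$. Since $\delta<1/(16C_0)$, Lemma 12 gives
$$K^*_{\mathcal Q}\ge c\min\{n,\nu\}.\tag{2}$$

*Overlapping subspaces.* Let $m=\lceil20\varepsilon N\rceil$ and $d\le n$. Take $m$ independent copies from Lemma 14. Compose copy $j$ with $O_j^\top$, where the $O_j:\mathbb R^d\to\mathbb R^n$ are independent uniformly random isometries. The resulting problem $h_j$ has Hessian $H_j=O_jW_jO_j^\top$ and a minimizer $x_j=O_jx_j^*$. It stays hard even if $O_j$ is revealed.

If $\varepsilon N>n$, then $\nu\le2$. With $M=I/(C_0d)$, we have $h_j/(C_0d)^2\in\mathcal Q(M)$. Lemma 12 applies with $d=\min\{n,c/\sqrt\delta\}$, which suffices in this case.

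If $\varepsilon N\le n$, then $m\le21n$. Put
$$M^{-1}=I/d+\sum_{i=1}^mx_ix_i^\top .$$
Then $\|x_j\|_M\le1$, and
$$\big\|H_j^{1/2}M^{-1}H_j^{1/2}\big\|\le2C_0+C_0^2d^2\,\Big\|\sum_{i\ne j}\frac{O_j^\top x_ix_i^\top O_j}{\|x_i\|^2}\Big\| .$$
Given $O_j$, the vectors $\sqrt n\,O_j^\top x_i/\|x_i\|$ with $i\ne j$ are independent, centered, isotropic and sub-Gaussian with an absolute constant. A matrix with at most $m$ such rows has norm at most $C\sqrt{m+d}$ with probability at least $1-2e^{-m-d}$ (Vershynin, 2018, Theorem 4.6.1).

By a union bound, with probability at least $3/4$ all $h_j/L$ lie in $\mathcal Q(M)$, where
$$L=C\Big(1+\frac{d^2(m+d)}n\Big)\le C\Big(1+\frac{d^2}\nu+\frac{d^3}n\Big).$$
For $d=c\min\{n,\sqrt{\nu/\delta},(n/\delta)^{1/3}\}$ we have $\delta<1/(16L)$. Lemma 12 gives $K^*_{\mathcal Q}\ge cd$. Together with (2), this is the claim. ∎

### 5.2 Lipschitz and Smooth Problems

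The term $d^3/n$ arose because the hard quadratics are curved in about $d$ directions at once. The problems of Lemma 13 are smooth in the maximum norm, so only the diagonal of $M^{-1}$ matters.

*Proof of the lower bounds for $\mathcal L$ and $\mathcal S$.* Let $d\le n$. On each of $\lfloor n/d\rfloor$ blocks of $d$ coordinates, place $q=\lceil40\varepsilon Nd/n\rceil$ independent copies from Lemma 13. This gives at least $20\varepsilon N$ problems.

Define a block diagonal matrix $X$, equal to the identity on unused coordinates. On a block with sign vectors $s^1,\dots,s^q$, let
$$X=I+\sum_{j=1}^qs^j(s^j)^\top\ \text{ if }q<d,\qquad X=dI\ \text{ otherwise}.$$
In both cases $X\succeq s^j(s^j)^\top$. The diagonal entries of $X$ are at most
$$\rho=\min\{1+q,d\}\le2+80d/\nu .$$

Put $M=X^{-1}/25$. Each minimizer $5s^j$ has $M$-norm at most one. By Cauchy–Schwarz, $\|v\|_\infty^2\le25\rho\|v\|_M^2$ for all $v$. Therefore each of the problems $h$ satisfies
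$$\frac h{5\sqrt\rho}\in\mathcal L(M),\qquad\frac h{25\rho\beta}\in\mathcal S(M).$$

By Lemma 12, $K^*_{\mathcal L}\ge d/10$ whenever $10\delta\sqrt\rho<1$. This permits $d=\min\{n,c\nu/\delta^2\}$.

Likewise, $K^*_{\mathcal S}\ge d/10$ whenever $50\delta\rho\beta<1$. This permits
$$d=\min\Big\{n,\ \frac c{\log n}\min\Big\{\frac1\delta,\sqrt{\frac\nu\delta}\Big\}\Big\}.$$
If $\nu\le1/\delta$, this is the desired bound. If $\nu>1/\delta$, then $k_{\mathcal S}\le2\nu$, and the bound follows from (2) and $K^*_{\mathcal S}\ge K^*_{\mathcal Q}$. This completes the proof of Theorem 5. ∎

**Example 15.** Let $\delta=1/n$ and $1\le\varepsilon N\le n$, and ignore logarithms. Smooth problems need $n/\sqrt{\varepsilon N}$ calls. For quadratics, the cost first falls as $n/(\varepsilon N)$. It then stays at $n^{2/3}$ throughout $n^{1/3}\le\varepsilon N\le n^{2/3}$, where more data improves no learner's guarantee. Afterwards it follows the curve for smooth problems.

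## 6 Discussion and Limitations

For convex families with a common good metric, we have determined how data, speed and failure probability trade against each other. Within this setting, the results address three limitations named by Sucker, Fadili and Ochs (2024). Training provably succeeds, no architecture has a substantially better guarantee, and under quadratic growth the learned method converges.

Several limitations remain. First, the bounds match only up to logarithmic factors. Second, optimality is in the minimax sense, so particular distributions may allow faster algorithms. Third, training must be able to tell whether a run reached its sublevel set, although this is not needed at test time. Fourth, we have no efficient way to minimize the bound of Theorem 9 when some training problems are uncertified. Finally, we treat only convex problems with exact oracles, and we have not evaluated the method numerically.

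## Appendix A. Proof of Lemma 6

For $w\ne0$ and $\theta>-1$, the matrix determinant lemma gives
$$D_Q\Big(U+\theta\frac{ww^\top}{\|w\|^2_{U^{-1}}}\Big)-D_Q(U)=\theta\frac{\|w\|_{Q^{-1}}^2}{\|w\|_{U^{-1}}^2}-\log(1+\theta).\tag{3}$$

*Rejected iterations.* Put $s=x^+-y$ and $B=B_f(x^+,y)$, so that $B>8\|s\|_U^2+\omega$. Bound $f(x^++v)$ from below by convexity at $y$ and from above by smoothness at $x^+$. This gives
$$0\le B+\langle w,v\rangle+\tfrac12\|v\|_Q^2+\omega\qquad\text{for all }v .$$
Minimizing over $v$ yields $\|w\|^2_{Q^{-1}}\le2(B+\omega)\le4B$. Convexity also gives $\langle w,s\rangle\ge B>0$. Hence $\|w\|^2_{U^{-1}}\ge B^2/\|s\|_U^2\ge8B$. By (3), each rejection lowers $D_Q$ by at least $\log2-\frac12\ge\frac16$.

*The final update.* Let $r$ be the number of rejections. At the end of the loop, put $t=\|G\|^2_{Q^{-1}}/\|G\|^2_{U^{-1}}$, or $t=0$ if $G=0$. Applying (3) with $\theta=-\frac12$ gives
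$$\Delta\ge r/6+t/2\ge0 .\tag{4}$$

*The error.* Let $\ell$ be the sum of the affine functions $a\,[f(y)+\langle\nabla f(y),\cdot-y\rangle]$ over the accepted iterations so far. It has slope $G$, and $\ell\le Af$. The function $\psi=\ell+\frac12\|\cdot\|_U^2$ is minimized at $z$. We claim that throughout the loop
$$A\,(f(x)-k\omega)\le\min\psi .\tag{5}$$

This holds initially, and a rejection only increases $\psi$. Consider an accepted iteration. Then $A^+=A+a=(k+1)(k+2)/64\ge16a^2$. The new function $\psi^+$ is minimized at $z^+=z-aU^{-1}\nabla f(y)$. Moreover, $A^+x^+=Ax+az^+$, and $s=x^+-y$ equals $a(z^+-z)/A^+$. Using (5) and convexity,
$$\begin{aligned}\min\psi^+&=\min\psi+\tfrac12\|z^+-z\|_U^2+a\,[f(y)+\langle\nabla f(y),z^+-y\rangle]\\&\ge A^+\big[f(y)+\langle\nabla f(y),s\rangle+8\|s\|_U^2\big]-Ak\omega\\&\ge A^+\big(f(x^+)-(k+1)\omega\big).\end{aligned}$$
The last step is the acceptance test. This proves (5).

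At the end of the loop, for every $u$,
$$\min\psi=\ell(u)-\langle G,u\rangle-\tfrac12\|G\|_{U^{-1}}^2\le Af(u)+\tfrac t2\|u\|_Q^2,$$
because $|\langle G,u\rangle|\le\sqrt t\,\|G\|_{U^{-1}}\|u\|_Q$. If $\Delta\le T/12$, then (4) gives $k=T-r\ge T/2$, so $A\ge T^2/256$. Also $t\le2\Delta$. Dividing (5) by $A$ completes the proof. ∎

## Appendix B. Proof of Lemma 12

Draw each problem by first drawing a label. Label $j\in\{1,\dots,m\}$ has probability $10\varepsilon/m$ and gives $h_j$. The remaining label gives the zero function, which belongs to every class.

With probability at least $10\varepsilon(1-10\varepsilon N/m)\ge5\varepsilon$, the test label is some $j\ge1$ that is absent from the training set. Given such labels, the learned optimizer is independent of $h_j$. So the conditional probability that it fails and $\mathtt E$ occurs is at least $\frac14$.

The joint probability of failure and $\mathtt E$ therefore exceeds $\varepsilon$. Hence some realization of $h_1,\dots,h_m$ in $\mathtt E$ defines a distribution on which the learner fails with probability above $\varepsilon$. ∎

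## Appendix C. Proof of Lemma 13

*Construction.* Let $r=1/d$ and $\alpha=2+\log d$. Define the convex function
$$S(y)=\min_{t\in\mathbb R}\Big\{t+\frac r\alpha\sum_{i=1}^d\Big(\frac{(y_i-t)_+}r\Big)^\alpha\Big\}.$$
At the minimizing $t$, the numbers $z_i=(y_i-t)_+/r$ satisfy $\sum_iz_i^{\alpha-1}=1$. Hence
$$\max_iy_i-r\le t\le S(y)\le\max_iy_i .$$
The gradient $\nabla S(y)=(z_i^{\alpha-1})_i$ is a probability vector. Both $S(y)$ and $\nabla S(y)$ are determined by the coordinates within $r$ of the maximum.

By the implicit function theorem, $S$ is twice continuously differentiable. Its Hessian is a Schur complement, bounded above by $\frac{\alpha-1}r\operatorname{diag}(z_i^{\alpha-2})$. Hölder's inequality gives $\sum_iz_i^{\alpha-2}\le d^{1/(\alpha-1)}\le e$. Therefore
$$v^\top\nabla^2S(y)\,v\le e\,d(1+\log d)\|v\|_\infty^2 .$$

Let $s_i$ be uniform signs and $E_i$ standard exponential variables, all independent. Let $\phi(t)=\int_0^{t_+}\min\{u,1\}\,du$, and define
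$$y_i(x)=5-s_ix_i-E_i,\qquad h(x)=\phi\big(S(y(x))\big).$$
Property (i) holds because $y(5s)\le0$. Property (ii) follows from $0\le\phi'\le1$ and the $1$-Lipschitz continuity of $\phi'$.

*Each call reveals few coordinates.* Fix the optimizer's random seed. We strengthen the oracle as follows. At a query $x$, it takes the maximum of $y_i(x)$ over the indices not yet revealed. It then reveals $(i,s_i,E_i)$ for every such index whose value is within $r$ of this maximum. The data revealed so far determine $h(x)$ and $\nabla h(x)$.

Given the transcript, the only conditions on an unrevealed pair $(s_i,E_i)$ are that $y_i$ was below a known threshold at each earlier query. So these pairs remain independent. Given also $s_i$, the variable $E_i$ is exponential conditioned to exceed a constant. Consequently, at the next query, $y_i(x)$ has a conditional density bounded by one.

Apart from the maximizer, index $i$ is revealed only if $y_i(x)$ falls into an interval of length $r$ determined by the other indices. Each call thus reveals at most $1+dr=2$ indices in expectation. After at most $d/10$ calls, some fixed index $i$ has been revealed with probability at most $\frac15$.

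*An unrevealed sign cannot be guessed.* Flipping $s_i$ preserves the distribution. If $i$ stays unrevealed both with and without the flip, the two runs coincide. In that case $s_i\hat x_i>0$ holds in at most one of them. Hence $\mathbb P\{s_i\hat x_i>0\}\le\frac12+\frac15$.

If $s_i\hat x_i\le0$ and $E_i\le3$, then $S(y(\hat x))\ge2-r\ge1$, so $h(\hat x)\ge\frac12$. This has probability at least $0.3-e^{-3}>\frac14$. ∎

## Appendix D. Proof of Lemma 14

Let $W=\Gamma^\top\Gamma$ for a $d\times d$ standard Gaussian matrix $\Gamma$, and call this law $\mathcal W_d$. Let $h(x)=\frac12x^\top Wx-\langle b,x\rangle$ for a fixed unit vector $b$.

A call at $x$ is determined by $Wx$. Fix the optimizer's random seed and count its output as one more query. We may then assume that it observes $W$ on $k$ adaptively chosen orthonormal vectors whose span contains $\hat x$. In a basis that begins with these vectors, write
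$$W=\begin{pmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{pmatrix},\quad\widetilde W_k=W_{22}-W_{21}W_{11}^{-1}W_{12},\quad r_k=b_2-W_{21}W_{11}^{-1}b_1 .$$
Block elimination gives
$$h(\hat x)-\min h\ge\tfrac12r_k^\top\widetilde W_k^{-1}r_k .\tag{6}$$

As observed by Braverman et al. (2020), $\widetilde W_k$ has law $\mathcal W_{d-k}$ given the transcript. We repeat the induction in order to track $r_k$. Put $m=d-k$ and rotate the next query to the first coordinate. The Bartlett decomposition gives
$$\widetilde W_k=\begin{pmatrix}a^2&a\xi^\top\\a\xi&\xi\xi^\top+\widetilde W_{k+1}\end{pmatrix},$$
where $a^2\sim\chi_m^2$, $\xi\sim\mathcal N(0,I_{m-1})$ and $\widetilde W_{k+1}\sim\mathcal W_{m-1}$ are independent. The query reveals exactly $a$ and $\xi$.

Write $r_k=(u,v)\in\mathbb R\times\mathbb R^{m-1}$. Then $r_{k+1}=v-u\xi/a$, so
$$\|r_{k+1}\|^2-\|r_k\|^2=-\frac{2u\langle v,\xi\rangle}a+u^2\Big(\frac{\|\xi\|^2}{a^2}-1\Big).$$
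For $m\ge d/2$, this increment has conditional mean $u^2/(m-2)$ and conditional second moment at most $C\|r_k\|^4/d$. Since $\|r_0\|=1$, we obtain
$$\mathbb E\|r_k\|^2\ge1,\qquad\mathbb E\|r_k\|^4\le e^{Ck/d}.$$
For $k\le cd+1$, Chebyshev's inequality gives $\|r_k\|^2\ge\frac12$ with probability at least $0.99$. Given the transcript, $r_k^\top\widetilde W_k^{-1}r_k$ has the law of $\|r_k\|^2/\chi_1^2$, and $\mathbb P\{\chi_1^2\le4\}>0.95$. By (6), the error is at least $\frac1{16}$ with probability at least $0.9$.

Finally, $\|x^*\|_W^2=b^\top W^{-1}b$ has the law of $1/\chi_1^2$, and $\|x^*\|^2\le\|W^{-1}\|\,\|x^*\|_W^2$. Also, $\|\Gamma\|\le C\sqrt d$ with probability at least $0.99$, and $\mathbb P\{\sigma_{\min}(\Gamma)\le t/\sqrt d\}\le Ct$ (Edelman, 1988). So the bounds in (i) hold with probability at least $0.9$ for a suitable $C_0$. Conditioning on this event gives (i) and leaves a probability of at least $0.8$ in (ii). ∎
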